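# The Dependent Polya Tree with Continuous Covariates: Consistency, Adaptive Rates and a Cube-Root Barrier

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the multivariate Polya tree (MPT), Trippa's prior for distributions indexed by a covariate in $\mathbb R^k$, with a fixed centering model and uncensored responses. Its posterior was known to be weakly consistent when observations are replicated at finitely many covariate values. For regular unimodal kernels, including the Gaussian, we prove consistency for i.i.d. covariates with any law, in a weak metric averaged over the covariate. The truth can be any measurable family of distributions on the interval that carries the centering model.

We also obtain rates, for regular radial kernels, covariates in a cube, and precision parameters that are bounded below and grow at most polynomially with depth. Suppose that the true density relative to the centering model is bounded away from zero and infinity and is $\beta$-Hölder in the covariate. For $\beta\le k$ the posterior attains the minimax rate $n^{-\beta/(2\beta+k)}$ in integrated Kolmogorov distance, up to a logarithmic factor and without knowledge of $\beta$. For $\beta>k$ the rate is exactly $(\log n/n)^{1/3}$, provided that the design density is bounded below and the relative density depends on the covariate.

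## 1 Introduction

We develop large sample theory for the MPT model of Trippa (2008, Chapter 1); see also Trippa, Müller and Johnson (2011). The model is a Polya tree whose branching probabilities are random functions of a covariate $x$, each distributed as a multivariate beta process (MBP).

Theorem 1.1 of Trippa (2008) proves weak consistency when the covariate takes finitely many values, each repeated infinitely often. The proof treats one covariate value at a time. It gives no rate, and it does not apply to a continuous covariate, where no value is repeated and all learning comes from borrowing strength. Further asymptotic analysis is proposed there as a direction for research.

Without covariates, tail free priors are weakly consistent at every distribution (Freedman, 1963; Fabius, 1964), and Castillo (2017) obtained rates for Polya trees. With covariates, Jara and Hanson (2011) built tail free priors from Gaussian processes, and Ma (2017) proved weak consistency of the conditional optional Polya tree at bounded densities. Pati, Dunson and Tokdar (2013) studied consistency of covariate dependent mixtures. For binary responses and a scalar covariate, Coram and Lalley (2006) showed that certain step function priors are consistent at every measurable regression function other than the constant $1/2$.

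Adaptive rates for other priors on conditional densities are given by Shen and Ghosal (2016), Norets and Pati (2017) and Norets and Petterson (2026). These results use smoothness in the response. The last paper also treats conditional distribution functions, which inherit the density rate $n^{-\beta/(2\beta+k+1)}$. For non-Bayesian minimax theory under weak losses we refer to Tang and Yang (2025). To our knowledge, neither consistency with continuous covariates nor a contraction rate has been established for the MPT.

Our results are the following. Conditions (K) and (R) concern the kernel, and both hold for the Gaussian kernel.

1. Under (K), the MPT is weakly consistent, on average over the covariate, for every law of i.i.d. covariates and every measurable truth on the interval carrying the centering model. Neither densities nor continuity in $x$ are needed. For these kernels our Theorem 1 also contains Trippa's theorem.
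2. Under (R) and mild bounds on the precision parameters, the posterior adapts to every smoothness $\beta\le k$, up to a logarithmic factor. This holds for every design in a cube, when the relative density is bounded above and below. No smoothness in the response is needed.
3. In the same setting, with a design density bounded below, the rate for $\beta>k$ is exactly $(\log n/n)^{1/3}$ at every truth whose relative density depends on $x$.

Section 2 gives three properties of the MBP, and Section 3 states the theorems. Section 4 contains two examples and Section 5 some open questions. All proofs are collected in the appendix. The letters $c,C$ denote positive constants that may change from line to line.

## 2 The Multivariate Beta Process

Let $q$ be a probability density on $\mathbb R^k$. The MBP is a ratio of gamma masses of regions bounded by translates of $q$. We describe it through the atoms of the underlying gamma process on $\mathbb R^k\times\mathbb R$.

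Let $\lambda$ be Lebesgue measure on $\Theta=\mathbb R^k\times(0,\infty)$. To $\theta=(z,y)$ attach the *patch*
$$A_\theta=\{x:q(z-x)>y\}.$$
Then $\lambda\{\theta:x\in A_\theta\}=1$ for every $x$. For each *color* $b\in\{0,1\}$, take an independent Poisson process of atoms $(w,\theta)$ with intensity $\alpha w^{-1}e^{-w}\,dw\,\lambda(d\theta)$. Let $G_b(x)$ be the sum of the weights $w$ of the atoms of color $b$ whose patch contains $x$. Then $G_b(x)$ is gamma with shape $\alpha$, and
$$Y(x)=\frac{G_1(x)}{G_0(x)+G_1(x)}$$
is the MBP with parameters $(\alpha,\alpha)$ and kernel $q$. We write $\Pi$ for prior probabilities, and use two conditions.

**(K)** The density $q$ is Lipschitz and is maximal only at the origin. It satisfies $q(z)+|\nabla q(z)|\le C(1+|z|)^{-k-1}$ almost everywhere. The patches form a Vapnik–Chervonenkis (VC) class.

**(R)** Condition (K) holds and $q(z)=h(|z|)$ with $h$ nonincreasing. For some $a_0,r_0>0$, we have $-h'(r)\ge cr^{a_0}$ for almost every $r<r_0$.

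Under (R) the nonempty patches are balls. The spherical Gaussian, Student and Epanechnikov kernels satisfy (R).

The first property is a support statement that needs no regularity of the target. For $t>0$, $p\in[0,1]$ and $y\in(0,1)$ put
$$D_t(p,y)=p^{1+t}y^{-t}+(1-p)^{1+t}(1-y)^{-t}-1\ \ge0 .$$

**Proposition 1. Support of the MBP.** *Assume (K) and let $t=\min(\alpha,1)/8$. For every probability measure $\mu$ on $\mathbb R^k$, every measurable $p:\mathbb R^k\to[0,1]$ and every $\delta>0$,*
$$\Pi\Big(\int D_t(p,Y)\,d\mu<\delta\Big)>0 .$$

The second property prevents overfitting. Let $\mathcal R_N$ be the class of functions
$$\frac{\sum_{i\le N'}b_iw_i1_{A_{\theta_i}}}{\sum_{i\le N'}w_i1_{A_{\theta_i}}},\qquad N'\le N,\quad w_i>0,\quad b_i\in\{0,1\},$$
with $0/0=0$.

**Proposition 2. Sparsity of the MBP.** *Assume (K) and let $K$ be a cube. There are $c>0$ and $N_0$, depending only on $q$ and $K$, with the following property. If $N\ge N_0$ and $\alpha\le N^{1/2}$, there is an event $E_N$ with $\Pi(E_N^c)\le e^{-cN\log N}$ on which $\sup_K|Y-g|\le N^{-3}$ for some $g\in\mathcal R_N$.*

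The difficulty is that the denominator of $Y$ has only a polynomial lower tail, so very light atoms can matter. The proof selects atoms by their weight relative to the other atoms at the same location. This resembles counting visible leaves in the dead leaves model (Bordenave, Gousseau and Roueff, 2006).

The third property is quantitative. Let $I=[0,1]^k$. The $C^\beta$ norm is the maximum of the sup norms of the derivatives up to order $\lceil\beta\rceil-1$ and the Hölder constants, of exponent $\beta-\lceil\beta\rceil+1$, of those of top order. Put
$$N_\beta(\eta)=\begin{cases}\eta^{-k/\beta},&\beta<k,\\ \eta^{-1}\log^2(1/\eta),&\beta=k,\\ \eta^{-1},&\beta>k.\end{cases}$$

**Proposition 3. Small ball probabilities.** *Assume (R), and fix $\beta,a>0$ and $\Lambda>1$. There are $C,\eta_0>0$ such that*
$$\Pi\Big(\sup_I\Big|Y-\frac{u_1}{u_0+u_1}\Big|\le C\eta\Big)\ge\exp\{-CN_\beta(\eta)\log(1/\eta)\}$$
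*whenever $\eta\le\eta_0$, $a\le\alpha\le1/\eta$, and $u_0,u_1:I\to[1/\Lambda,\Lambda]$ have $C^\beta$ norm at most $\Lambda$.*

Although $Y$ is built from indicators, it exploits smoothness up to order $k$. The reason is that a radial bump can be approximated within $\eta$ by about $1/\eta$ concentric balls, in any dimension.

## 3 Multivariate Polya Trees

### 3.1 The model and its posterior

Let $\mathcal W\subset\mathbb R$ be an open interval, for example $\mathbb R$ or $(0,\infty)$. Each centering distribution function $F_x$ is assumed to be an increasing homeomorphism from $\mathcal W$ onto $(0,1)$, measurable in $x$. For a binary word $\varepsilon$ of length $|\varepsilon|$, let $B_\varepsilon$ be the corresponding left-open dyadic subinterval of $(0,1]$, and put $B^x_\varepsilon=F_x^{-1}(B_\varepsilon)$. The MPT sets
$$\mathcal P_x(B^x_{\varepsilon1}\mid B^x_\varepsilon)=Y_\varepsilon(x),$$
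where the $Y_\varepsilon$ are independent MBPs with parameters $(\alpha_\varepsilon,\alpha_\varepsilon)$ and kernel $q$.

We use the posterior of Trippa (2008, Section 1.5.1). Under this posterior $\Pi_n$ the nodes remain independent, and the prior of $Y_\varepsilon$ is reweighted by
$$\prod_{i\le n:\,W_i\in B^{x_i}_{\varepsilon1}}Y_\varepsilon(x_i)\prod_{i\le n:\,W_i\in B^{x_i}_{\varepsilon0}}\{1-Y_\varepsilon(x_i)\}.\tag{1}$$

The observations $(x_i,W_i)$ are independent, with $x_i\sim\mu_i$ and $W_i\mid x_i\sim\mathcal S_{x_i}$. Here $\{\mathcal S_x\}$ is a measurable family of probability measures on $\mathcal W$. The $\mu_i$ may be point masses, so fixed designs are included. We write $\bar\mu_n=n^{-1}\sum_{i\le n}\mu_i$, and $E$ for expectation over the data.

### 3.2 Consistency

Let $\rho$ be the Wasserstein distance for the cost $\min(|w-w'|,1)$. It metrizes weak convergence.

**Theorem 1. Universal consistency of the MPT.** *Assume (K). Let the parameters $\alpha_\varepsilon>0$ and the family $\{\mathcal S_x\}$ be arbitrary, and let $\xi>0$.*

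*(a) Suppose that $\bar\mu_n\le C\mu$ for all $n$ and some probability measure $\mu$ on $\mathbb R^k$, as holds for any i.i.d. covariates. Then*
$$\Pi_n\Big(\int\rho(\mathcal P_x,\mathcal S_x)\,\bar\mu_n(dx)>\xi\Big)\to0\quad a.s.$$

*(b) Suppose that the design is deterministic and bounded, and that $x^\star$ occurs infinitely often and lies at positive distance from the set of other design points. Then $\Pi_n(\rho(\mathcal P_{x^\star},\mathcal S_{x^\star})>\xi)\to0$ a.s.*

Part (a) is the new assertion. Part (b) follows by Trippa's conditioning argument, and covers his finite designs.

### 3.3 Rates of convergence

Let $d$ be the Kolmogorov distance, that is, the largest difference between two survival functions.

Let $\mathcal H(\beta,\Lambda)$ be the class of families $\{\mathcal S_x\}_{x\in I}$ for which $F_x(W)$, with $W\sim\mathcal S_x$, has a density $f(u\mid x)$ satisfying
$$1/\Lambda\le f(u\mid x)\le\Lambda,\qquad\|f(u\mid\cdot)\|_{C^\beta(I)}\le\Lambda\qquad(0<u<1).$$
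We call $f$ the relative density. Only measurability is required in $u$. Define
$$r_n=\begin{cases}(\log n/n)^{\beta/(2\beta+k)},&\beta<k,\\ n^{-1/3}\log n,&\beta=k,\\ (\log n/n)^{1/3},&\beta>k.\end{cases}$$

**Theorem 2. Adaptive contraction.** *Assume (R), and suppose that $a\le\alpha_\varepsilon\le a'(1+|\varepsilon|)^{a'}$ for some $a,a'>0$. For every $\beta>0$ and $\Lambda>1$ there is $C$ such that*
$$E\int\Big\{\int d(\mathcal P_x,\mathcal S_x)^2\,\bar\mu_n(dx)\Big\}\,d\Pi_n\le Cr_n^2$$
*for all $n\ge2$, all designs $\mu_1,\dots,\mu_n$ on $I$, and all $\mathcal S\in\mathcal H(\beta,\Lambda)$.*

The prior depends on neither $n$ nor $\beta$, and both constant and quadratically growing precision parameters are allowed. By convexity the same bound holds for the predictive distributions.

For $\beta\le k$ the exponent is optimal. The class contains the models with $f=2p(x)$ for $u>1/2$ and $f=2\{1-p(x)\}$ otherwise, where $p$ ranges over a small Hölder ball around $1/2$. Estimating $\mathcal S$ in the distance $d$ then entails estimating the binary regression function $p$. For uniform covariates, the minimax rate of that problem is $n^{-\beta/(2\beta+k)}$ (Stone, 1982).

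For $\beta>k$ the rate is not minimax, but it is the true rate of this posterior.

**Theorem 3. The cube-root barrier.** *In the setting of Theorem 2, let $\beta>k$ and $\mathcal S\in\mathcal H(\beta,\Lambda)$. Suppose that the law of $F_x(W)$ under $\mathcal S_x$ is not the same for all $x\in I$. There is $c>0$ such that, for every design on $I$,*
$$E\,\Pi_n\Big(\int_Id(\mathcal P_x,\mathcal S_x)\,dx\le c\,(\log n/n)^{1/3}\Big)\to0 .$$

For i.i.d. covariates with a density bounded below on $I$, Theorems 2 and 3 match, including the logarithm.

## 4 Examples

**Example 1: A lognormal regression.** The first simulation in Trippa (2008) has uniform covariates and lognormal responses whose location and scale vary with $x$. The prior has exponential centering, a Gaussian kernel and $\alpha_\varepsilon=4$. No covariate value is repeated, so the finite design theorem does not apply. Theorem 1(a) gives consistency for the uncensored version of this experiment.

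**Example 2: Crossing survival curves.** Let $F_x$ be the same for all $x$, and let
$$f(u\mid x)=1+(x^{(1)}-\tfrac12)\cos(2\pi u),$$
where $x^{(1)}$ is the first coordinate of $x$. The survival curves cross at their common median. Take uniform covariates, a Gaussian kernel and $\alpha_\varepsilon=4$. The posterior error is then of exact order $(\log n/n)^{1/3}$, in every dimension $k$.

## 5 Discussion

Under (K), the MPT retains with continuous covariates the consistency at every distribution that distinguishes tail free priors. Its rate is governed by the number of patches needed. For smooth nonconstant branching probabilities, accuracy $\eta$ requires about $1/\eta$ patches, each at a logarithmic cost in prior mass. Balancing this cost with $n\eta^2$ produces the barrier.

Several questions remain. We have not treated censored data, mixtures over the centering model, or unimodal kernels that fail (K). Except at isolated design points, our losses average over the covariate. We do not know whether the logarithmic factors for $\beta\le k$ are necessary.

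## 6 Appendix

For a cube $K$, let $\Theta_K$ be the set of $\theta$ whose patch meets $K$. By (K),
$$M=\lambda(\Theta_K)=\int\sup_{x\in K}q(z-x)\,dz<\infty .$$
Also by (K), the set $\{q>y\}$ shrinks to the origin as $y\uparrow q(0)$.

### Proof of Proposition 1

*A) A regular target.* For $p_\eta=\eta+(1-2\eta)p$ we have $D_t(p,p_\eta)\le(1-2\eta)^{-t}-1$. Fix $\eta>0$ so that this bound is below $\delta$. On $[\eta,1-\eta]$ the map $D_t(p,\cdot)$ is Lipschitz, uniformly in $p$. Approximating $p_\eta$ in $L^1(\mu)$, we find a uniformly continuous $v$ with values in $[\eta,1-\eta]$ and $\int D_t(p,v)\,d\mu<\delta$.

For $0<y_0<q(0)$ put
$$Z=\int(q-y_0)_+,\qquad u(x)=Z^{-1}\int(q(z-x)-y_0)_+\,v(z)\,dz .$$
As $y_0\uparrow q(0)$, $u\to v$ uniformly. Fix $y_0$ with $\int D_t(p,u)\,d\mu<\delta$.

The function $Y_H=(G_1+Hu)/(G_0+G_1+H)$ lies between $Y$ and $u$, and tends to $u$ as $H\to\infty$. Moreover
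$$D_t(p,Y_H)\le Y^{-t}+(1-Y)^{-t}+2\eta^{-t}.$$
This bound is $\Pi\otimes\mu$-integrable, since $Y(x)$ is Beta$(\alpha,\alpha)$ and $t<\alpha$. So we can fix $H$ for which $\int D_t(p,Y_H)\,d\mu$ has prior mean below $\delta$.

*B) Adding finitely many atoms.* Put $v_1=v$ and $v_0=1-v$. For each color $b$, add an independent Poisson process of atoms. Their locations have intensity $RZ^{-1}v_b(z)\,dz\,dy$ on $\{|z|\le R,\ y_0<y<q(0)\}$, and their weights are uniform on $(0,2H/R)$.

The contribution of these atoms to $G_b(x)$ has variance at most $4H^2/R$. As $R\to\infty$, its mean increases to $Hu(x)$ for $b=1$ and to $H(1-u(x))$ for $b=0$. Hence the ratio $Y^R(x)$ of the enlarged configuration tends to $Y_H(x)$ in probability. By the Cauchy–Schwarz and Jensen inequalities,
$$\mathbb E\,Y^R(x)^{-2t}\le(2\alpha+H)^{2t}\{\mathbb E\,G_1(x)^{-4t}\}^{1/2}.$$
The right side is finite and does not depend on $x$ or $R$. The same bound holds for $1-Y^R$. By uniform integrability, $\int D_t(p,Y^R)\,d\mu$ has mean below $\delta$ for large $R$, and so is below $\delta$ with positive probability.

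The added intensity is finite and absolutely continuous with respect to the original intensity. By the multivariate Mecke formula (Last and Penrose, 2017, Theorem 4.4), a null event for a Poisson process remains null after adding a fixed number of points, for almost every choice of these points. The law of the enlarged configuration is therefore absolutely continuous with respect to $\Pi$, and the proposition follows. □

### Proof of Proposition 2

Divide $K$ into $J=\lfloor N^{1/(4k)}\rfloor^k\le N^{1/4}$ equal cubes, of diameter $s\le CN^{-1/(4k)}$.

Let $\mathcal U$ be any nonempty collection of these cubes. If $A_{(z,y)}$ meets a member of $\mathcal U$ but contains none, then
$$\max_{Q\in\mathcal U}\inf_{x\in Q}q(z-x)\le y<\max_{Q\in\mathcal U}\sup_{x\in Q}q(z-x).$$
By (K) this interval has length at most $Cs(1+|z|)^{-k-1}$. Thus, uniformly in $\mathcal U$,
$$\lambda\{\theta:A_\theta\text{ meets a member of }\mathcal U\text{ and contains none}\}\le Cs.\tag{2}$$
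In particular, for large $N$, the patches containing a given cube have measure at least $1/2$.

Reveal the atoms in $\Theta_K$ by decreasing weight, letting weight $w$ arrive at time $\int_w^\infty e^{-v}v^{-1}dv$. The arrivals form a marked Poisson process of rate $2\alpha M$. Let $T_Q$ be the first time at which a patch contains $Q$, and let $w_Q$ be the weight of that atom. Call $Q$ *uncovered* at times $\le T_Q$. Keep an atom if at least one of the following holds:

1. It arrives at time $T_Q$ for some $Q$.
2. Its weight lies in $[N^{-5}w_Q,w_Q)$ for some $Q$.
3. On arrival, its patch meets an uncovered cube and contains no uncovered cube.

*A) Few atoms are kept.* At most $J$ atoms are of type 1. Let $\mathcal N$ count those of type 2 or 3. These two rules are predictable, and each window in rule 2 lasts at most $5\log N$. By (2), the total compensator of $\mathcal N$ satisfies
$$\Gamma\le10\alpha MJ\log N+C\alpha s\max_QT_Q .$$
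Each $T_Q$ is exponential with rate at least $\alpha$. Outside an event of probability $Je^{-N\log N}$ we thus have $\alpha\max_QT_Q\le N\log N$, and then
$$\Gamma\le\Gamma_0:=CN^{1-1/(4k)}\log N.$$
The exponential supermartingale of a counting process gives $\mathbb E\exp\{u\mathcal N-(e^u-1)\Gamma\}\le1$. Taking $e^u=N/(2\Gamma_0)$ yields
$$\Pi(\mathcal N\ge N/2,\ \Gamma\le\Gamma_0)\le(2e\Gamma_0/N)^{N/2}\le e^{-cN\log N}.$$
So at most $N$ atoms are kept, except on an event of the required size.

*B) The other atoms are negligible.* Consider an atom whose patch meets $Q$. If its weight is at least $w_Q$, then $Q$ is uncovered on its arrival, so it is of type 1 or 3. Hence every discarded atom meeting $Q$ has weight below $v_Q=N^{-5}w_Q$.

Let $\Sigma_Q$ be the total weight of the atoms in $\Theta_K$ lighter than $v_Q$. By the strong Markov property at $T_Q$,
$$\mathbb E(e^{\Sigma_Q/v_Q}\mid w_Q)\le\exp\Big(2\alpha M\int_0^1\frac{e^u-1}{u}\,du\Big)\le e^{4\alpha M}.$$
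Thus $\Sigma_Q\le N^{-3}w_Q$ for all $Q$, outside an event of probability $Je^{4\alpha M-N^2}$. At $x\in Q$ the kept atoms contribute at least $w_Q$ to the denominator. Deleting the others changes $Y(x)$ by at most $\Sigma_Q/w_Q\le N^{-3}$. □

### Proof of Proposition 3

Fix a smooth probability density $\varphi(x)=\psi(|x|)$ supported in the unit ball, with $\psi$ nonincreasing.

The following lemma uses the discretization and perturbation method of Frazier and Jawerth (1985) and Kyriazis and Petrushev (2002). The additional point is that the coefficients are nonnegative, as gamma weights must be.

**Lemma 1.** *There are $\delta,C>0$ and $0<\sigma<\min(r_0,1)/2$ such that every $u:I\to[1/\Lambda,\Lambda]$ with $\|u\|_{C^\beta}\le\Lambda$ can be written on $I$ as*
$$u(x)=\sum_{j\ge0}\sum_{l\in\mathbb Z^k}c_{jl}\,\varphi(2^jx/\sigma-\delta l),\qquad0\le c_{jl}\le C2^{-j\beta}.$$

*Proof.* Constants in this proof do not depend on $\delta,\sigma\in(0,1]$.

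Take a smooth $\chi$, compactly supported in the open unit ball and equal to $1$ on the ball of radius $1/2$. Let $\Delta_0$ be the Fourier multiplier with symbol $\chi$. For $j\ge1$ let $\Delta_j$ have symbol $\chi(2^{-j}\cdot)-\chi(2^{1-j}\cdot)$. We work in the Banach space $B^\beta_{\infty,\infty}(\mathbb R^k)$ with norm $\|g\|=\sup_j2^{j\beta}\|\Delta_jg\|_\infty$ (Bahouri, Chemin and Danchin, 2011, Chapter 2).

Put $\beta'=\lfloor\beta\rfloor+1$. We use the implication
$$\|\partial^\gamma\zeta_j\|_\infty\le2^{j(|\gamma|-\beta)}\ \text{ for all }j\text{ and }|\gamma|\le\beta'\quad\Longrightarrow\quad\Big\|\sum_j\zeta_j\Big\|\le C.\tag{3}$$
It follows by summing the Bernstein bounds $\|\Delta_i\zeta_j\|_\infty\le C2^{-j\beta}\min\{1,2^{(j-i)\beta'}\}$ over $j$.

On the unit ball, $\hat\varphi(\omega)=\int\cos(\omega\cdot x)\varphi(x)\,dx\ge\cos1$. So we may define $g_j$ by dividing the Fourier transform of $\Delta_jg$ by $\hat\varphi(2^{-j}\cdot)$. The multipliers involved are dilates of one smooth compactly supported symbol. Hence
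$$\|\partial^\gamma g_j\|_\infty\le C_\gamma2^{j(|\gamma|-\beta)}\|g\|,\qquad\Delta_jg(x)=\int g_j(2^{-j}z)\,\varphi(2^jx-z)\,dz.\tag{4}$$

Give arrays the norm $\sup_{j,l}2^{j\beta}|a_{jl}|$, and define
$$(Tg)_{jl}=g_j(2^{-j}\delta l),\qquad\Phi a(x)=\delta^k\sum_{j,l}a_{jl}\,\varphi(2^jx-\delta l).$$
Then $\|T\|\le C$, and the $j$th level of $\Phi Tg$ is a Riemann sum of mesh $\delta$ for the integral in (4). After applying $\partial_x^\gamma$, the integrand is supported in a unit ball and has Lipschitz constant at most $C2^{j(|\gamma|-\beta)}\|g\|$ in $z$. By (3),
$$\|\Phi Tg-g\|\le C\delta\|g\|.$$
So $\Phi T$ is invertible for small $\delta$. Similarly, with $a^0_{jl}=2^{-j\beta}$ and $A=\sum_j2^{-j\beta}$, we have $\|\Phi a^0-A\|\le C\delta$.

Extend $u$ to $\mathbb R^k$ with $C^\beta$ norm at most $C$, and set $v(x)=u(\sigma x)$. Then $\|v\|\le C$. For $j\ge1$ all moments of the kernel of $\Delta_j$ vanish, so $|(Tv)_{jl}|\le C\sigma^\beta2^{-j\beta}$. The function $v_0$ is the convolution of $v$ with a Schwartz function of integral one, so $|(Tv)_{0l}-v(\delta l)|\le C\sigma^{\min(\beta,1)}$.

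Let $\tau=1/(2\Lambda A)$, and put
$$g=(\Phi T)^{-1}(v-\tau\Phi a^0),\qquad a=Tg+\tau a^0 .$$
Then $\Phi a=v$, $\|a\|\le C$ and $\|g-(v-\tau A)\|\le C\delta$. The array $T1$ equals $1$ at level $0$ and vanishes elsewhere. Therefore
$$a_{jl}\ge2^{-j\beta}(\tau-C\sigma^\beta-C\delta)\quad(j\ge1),\qquad a_{0l}\ge v(\delta l)-\frac1{2\Lambda}-C\sigma^{\min(\beta,1)}-C\delta .$$
If the support of $\varphi(\cdot-\delta l)$ meets $I/\sigma$, then $v(\delta l)\ge1/\Lambda-C\sigma^{\min(\beta,1)}$. For small $\delta$ and $\sigma$, every term that contributes on $I/\sigma$ thus has a nonnegative coefficient. Set $c_{jl}=\delta^ka_{jl}$ for these terms, and $c_{jl}=0$ for the others. □

*A) From bumps to balls.* We distribute a budget of balls over the scales, as Hangelbroek and Ron (2010) do for Gaussian kernels. Let $u$ be $u_0$ or $u_1$. Truncate its expansion at the least $J$ with $2^{-J\beta}\le\eta$. The supports at each level have bounded overlap, so the error is at most $C\eta$. For $j\le J$ put
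$$\eta_j=\begin{cases}\eta\,2^{-(J-j)(k-\beta)/2},&\beta<k,\\ \eta/(J+1),&\beta=k,\\ \eta\,2^{-j(\beta-k)/2},&\beta>k,\end{cases}\qquad m_j=\lceil2^{-j\beta}/\eta_j\rceil .$$
Direct summation gives
$$\sum_{j\le J}\eta_j\le C\eta,\qquad\sum_{j\le J}2^{jk}m_j\le CN_\beta(\eta).\tag{5}$$

Let $B(z,r)$ denote an open ball. Suppose that $B(0,(i-1)/m)\subset V_i\subset B(0,(i+1)/m)$ for $i=1,\dots,m$. Since $\psi$ is Lipschitz and nonincreasing, telescoping gives
$$\Big\|\varphi-\sum_{i=1}^m\Big\{\psi\Big(\frac{i-1}m\Big)-\psi\Big(\frac im\Big)\Big\}1_{V_i}\Big\|_\infty\le\frac Cm.\tag{6}$$
Apply this, rescaled and with $m=m_j$, to each of the at most $C2^{jk}$ bumps of level $j$ that meet $I$. Taking $V_i=B(0,i/m)$ produces a list of $N\le CN_\beta(\eta)$ balls $B(z_i,\varrho_i)$, with radii $\varrho_i\le\sigma$ and weights $\omega_i\in[0,C]$.

Let $s=\eta^{C_0}$, with $C_0$ so large that $2s\le\sigma2^{-j}/m_j$ for all $j\le J$, that $Ns\le\eta$, and that $\alpha Ms\le\eta/2$. Here $M$ refers to $K=[-1,2]^k$. By (5), (6) and bounded overlap,
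$$\sup_I\Big|u-\sum_{i\le N}w_i1_{B(z_i',\varrho_i')}\Big|\le C\eta\tag{7}$$
whenever $|z_i'-z_i|\le s$, $\varrho_i\le\varrho_i'\le\varrho_i+s$ and $\omega_i+s\le w_i\le\omega_i+2s$ for all $i$.

*B) Prior probability.* Choose disjoint intervals of length $s/(2N)$, one inside each $[\omega_i+s,\omega_i+2s]$. This is possible because each of the latter contains at least $N$ cells of the grid of that mesh.

Let the $i$th *box* consist of the atoms with weight in the $i$th chosen interval, $|z-z_i|\le s$, and $y=h(\varrho)$ for some $\varrho\in[\varrho_i,\varrho_i+s]$. Such an atom has patch $B(z,\varrho)$ and lies in $\Theta_K$. The boxes are disjoint. By (R), each has intensity at least $cs^{k+a_0+2}/N\ge\eta^C$.

Consider the atoms of color $b$ in $\Theta_K$, and the boxes built for $u=u_b$. The probability that the atoms heavier than $s$ consist of exactly one in each box is at least
$$\eta^{CN}\exp\Big(-\alpha M\int_s^\infty e^{-w}w^{-1}dw\Big)\ge\exp\{-CN_\beta(\eta)\log(1/\eta)\},$$
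because $\alpha\le1/\eta\le N_\beta(\eta)$. Independently, the total weight of the lighter atoms has mean at most $\alpha Ms\le\eta/2$. It is therefore at most $\eta$ with probability at least $1/2$.

On these two events, (7) gives $\sup_I|G_b-u_b|\le C\eta$. The colors are independent and $u_b\ge1/\Lambda$, so the proposition follows. □

### Two lemmas on the posterior

Put $s_\varepsilon(x)=\mathcal S_x(B^x_\varepsilon)$ and $p_\varepsilon=s_{\varepsilon1}/s_\varepsilon$, with $p_\varepsilon=1/2$ where $s_\varepsilon=0$. Define
$$\nu_\varepsilon(dx)=ns_\varepsilon(x)\,\bar\mu_n(dx),\qquad m_\varepsilon=\nu_\varepsilon(\mathbb R^k)\le n.$$
We omit $\varepsilon$ when the node is fixed.

The first lemma applies the testing method of Schwartz (1965) and Ghosal, Ghosh and van der Vaart (2000) to one node.

**Lemma 2.** *Assume (K). Let $t,\Delta>0$, and suppose that $\pi=\Pi(\int D_t(p,Y)\,d\nu\le\Delta)>0$.*

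*(a) For every event $H$ determined by the atoms of the node,*
$$E\,\Pi_n(H)\le e^{-\Delta}+\pi^{-1}e^{2\Delta/t}\,\Pi(H).$$

*(b) Let $K,N,\alpha$ be as in Proposition 2. There are $c,C$, depending only on $q$ and $K$, such that for $R\ge C(N\log N+mN^{-3})$,*
$$E\,\Pi_n\Big(\int_K(Y-p)^2d\nu>R\Big)\le e^{-\Delta}+3\pi^{-1}e^{2\Delta/t-cN\log N}.$$

*Proof.* Let $Z_i=b$ if $W_i\in B^{x_i}_{\varepsilon b}$, and $Z_i=*$ if $W_i\notin B^{x_i}_\varepsilon$. Let $E_Y$ refer to the law of the pairs $(x_i,Z_i)$ when $p$ is replaced by $Y$ and $s$ is unchanged. Let $\mathcal L(Y)$ be (1) divided by its value at $p$. Then
$$E\,\mathcal L(Y)^{-t}=\prod_i\Big(1+\int sD_t(p,Y)\,d\mu_i\Big)\le\exp\int D_t(p,Y)\,d\nu .$$
Apply Jensen's inequality to the prior conditioned on the event defining $\pi$, and then Markov's inequality. This shows that $\int\mathcal L\,d\Pi\ge\pi e^{-2\Delta/t}$ with probability at least $1-e^{-\Delta}$. Consequently, for any test $\phi$,
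$$E\,\Pi_n(H)\le e^{-\Delta}+E\phi+\pi^{-1}e^{2\Delta/t}\int_HE_Y(1-\phi)\,d\Pi.\tag{8}$$
Taking $\phi=0$ proves (a).

For (b) we first cover $\mathcal R_N$. Order the weights decreasingly, and round each ratio $w_{i+1}/w_i$ up to a multiple of $N^{-5}$. At a given $x$, divide all weights by that of the first patch containing $x$. The denominator is then at least one, and each relevant normalized weight changes by at most $N^{-4}$. So the function changes by at most $N^{-3}$.

For any probability measure, a VC class has an $\eta$-net for the measure of the symmetric difference with at most $(C/\eta)^C$ elements (van der Vaart and Wellner, 1996, Theorem 2.6.4). Use this with $\nu/m$ and $\eta=N^{-4}$ to replace each patch; the case $m=0$ is trivial. We obtain a set $\mathcal G$ of at most $e^{CN\log N}$ functions with values in $[0,1]$. Write $\|\cdot\|$ for the norm of $L^2(K,\nu)$. On $E_N$, some $g\in\mathcal G$ satisfies
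$$\|Y-g\|^2\le\int_K|Y-g|\,d\nu\le3mN^{-3}\le R/25 .$$
If also $\|Y-p\|^2>R$, then $\|g-p\|\ge\frac45\sqrt R$ and $\|Y-g\|\le\frac14\|g-p\|$.

For each $g\in\mathcal G$ with $\|g-p\|\ge\frac45\sqrt R$, reject when
$$\sum_{i:\,x_i\in K,\ Z_i\ne*}\{Z_i-p(x_i)\}(g-p)(x_i)>\tfrac12\|g-p\|^2 .$$
The sum has mean zero under $p$. Under any $Y$ with $\|Y-g\|\le\frac14\|g-p\|$, its mean is $\langle Y-p,g-p\rangle\ge\frac34\|g-p\|^2$. In both cases the summands are bounded by one and the variance is at most $\|g-p\|^2$. Bernstein's inequality bounds both error probabilities by $e^{-cR}$, with $c$ universal.

Let $\phi$ be the maximum of these tests. If the constant in the condition on $R$ is large, then $E\phi\le e^{-cR/2}$. Now use (8), splitting the integral between $E_N$ and $E_N^c$. □

The second lemma passes from nodes to distributions.

**Lemma 3.** *For every $L\ge1$, with all functions evaluated at $x$,*
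$$\rho(\mathcal P_x,\mathcal S_x)\le\sum_{|\varepsilon|<L}s_\varepsilon|Y_\varepsilon-p_\varepsilon|+\kappa_L(x),\tag{9}$$
$$d(\mathcal P_x,\mathcal S_x)\le\sum_{l<L}\max_{|\varepsilon|=l}s_\varepsilon|Y_\varepsilon-p_\varepsilon|+\max_{|\varepsilon|=L}s_\varepsilon.\tag{10}$$
*Here $\kappa_L(x)=\sum_{|\varepsilon|=L}s_\varepsilon\min(\operatorname{diam}B^x_\varepsilon,1)$, which tends to $0$ as $L\to\infty$.*

*Proof.* Let $H_l=\sum_{|\varepsilon|=l}s_\varepsilon\mathcal P_x(\cdot\mid B^x_\varepsilon)$. Then $H_0=\mathcal P_x$, and
$$H_l-H_{l+1}=\sum_{|\varepsilon|=l}s_\varepsilon(Y_\varepsilon-p_\varepsilon)\{\mathcal P_x(\cdot\mid B^x_{\varepsilon1})-\mathcal P_x(\cdot\mid B^x_{\varepsilon0})\}.$$
The summands have total mass zero and live on disjoint intervals. This gives the terms of level $l$ in both bounds. The measures $H_L$ and $\mathcal S_x$ agree on the cells of level $L$, which gives the remainders. Finally, the cell containing a fixed $w\in\mathcal W$ shrinks to $w$, so $\kappa_L(x)\to0$ by dominated convergence. □

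### Proof of Theorem 1

(a) We have $\sup_n\int\kappa_L\,d\bar\mu_n\le C\int\kappa_L\,d\mu\to0$. By (9), it suffices to show for each node that, almost surely, $n^{-1}\int|Y-p|\,d\nu\to0$ in posterior probability. For any cube $K$,
$$\frac1n\int|Y-p|\,d\nu\le C\mu(K^c)+\Big(\frac1n\int_K(Y-p)^2d\nu\Big)^{1/2}.$$
The first term is arbitrarily small for large $K$.

Fix $K$ and $\xi>0$. In Lemma 2(b) take $R=\xi n$, $N=\lfloor c_1n/\log n\rfloor$, $\Delta=\delta n$, and $t$ as in Proposition 1. For small $c_1$ and large $n$, the condition on $R$ holds and $N\log N\ge c_1n/2$. Since $\nu\le Cn\mu$, Proposition 1 bounds $\pi$ below by a positive number that does not depend on $n$.

For small $\delta$ the bound of the lemma therefore decays exponentially in $n$. It is summable, so $\Pi_n(\int_K(Y-p)^2d\nu>\xi n)\to0$ almost surely.

(b) By (9) it suffices to treat one node with $s(x^\star)>0$. Let $K$ be a cube containing the design. Let $\Theta^\star$ be the set of $\theta$ whose patch contains $x^\star$ and no other design point. It has positive measure, because $\{q>y\}$ shrinks to a point.

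Let $g_0,g_1$ be the total weights of the two colors in $\Theta^\star$. Let $T$ be the total weight in $\Theta_K\setminus\Theta^\star$, and let $\mathcal D$ be the colored random measure on that set divided by $T$. By the standard property of gamma processes, $g_0,g_1,T,\mathcal D$ are independent. The measure $\mathcal D$ determines $Y$ at all other design points, and
$$\Big|Y(x^\star)-\frac{g_1}{g_0+g_1}\Big|\le\frac T{g_0+g_1}.$$
Thus, given $\mathcal D$, the prior probability that $Y(x^\star)$ lies in a fixed open subinterval of $(0,1)$ has a positive lower bound that does not depend on $\mathcal D$.

Given $\mathcal D$, the posterior involves only the Bernoulli observations at $x^\star$. Almost surely their number $n^\star$ diverges and their mean tends to $p(x^\star)$. So for each $\xi>0$ there is an open interval on which the likelihood eventually exceeds $e^{cn^\star}$ times its supremum over $\{y:|y-p(x^\star)|>\xi\}$. The conditional posterior probability of the latter set tends to zero uniformly in $\mathcal D$. Integrating over $\mathcal D$ proves (b). □

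### Proof of Theorem 2

Since $d\le1$, we may assume that $n$ is large. Let $L=\lceil\frac13\log_2n\rceil$, and fix a node of level $l<L$. Then
$$n^{2/3}/\Lambda\le n2^{-l}/\Lambda\le m\le n,\qquad a\le\alpha\le C(\log n)^{a'}.$$

The functions $u_b=2^{l+1}s_{\varepsilon b}$ are averages of $f(u\mid\cdot)$ over $u$. They satisfy the hypotheses of Proposition 3, and $p=u_1/(u_0+u_1)$ is bounded away from $0$ and $1$. Moreover,
$$D_1(p,Y)=\frac{(p-Y)^2}{Y(1-Y)},\qquad N_\beta(r_m)\log(1/r_m)\le Cmr_m^2 .$$
Apply Proposition 3 with $\eta=r_m$. It shows that in Lemma 2 we may take
$$t=1,\qquad\Delta=Cmr_m^2,\qquad\pi\ge e^{-Cmr_m^2},\tag{11}$$
with $C\ge1$.

Let $N=\lceil C_1mr_m^2/\log m\rceil$, where $C_1\ge1$. Then $N\ge(m/\log m)^{1/3}$. For large $n$ it follows that
$$\alpha\le N^{1/2},\qquad mN^{-3}\le\log m,\qquad\tfrac14C_1mr_m^2\le N\log N\le3C_1mr_m^2 .$$
Fix $C_1$ large. Lemma 2(b) then gives $E\,\Pi_n(\int(Y-p)^2d\nu>Cmr_m^2)\le4e^{-mr_m^2}$. Since $\int(Y-p)^2d\nu\le m$ always,
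$$E\iint(Y-p)^2\,d\nu\,d\Pi_n\le Cmr_m^2\le Cm\,2^{2l/3}r_n^2.\tag{12}$$
The last step uses $r_m\le(n/m)^{1/3}r_n$. All constants are uniform in the node, the design and the truth.

Now let $\|\cdot\|$ be the $L^2$ norm over the data, the posterior and $\bar\mu_n$. We have $s_\varepsilon\le\Lambda2^{-l}$ at level $l$, and $\sum_{|\varepsilon|=l}m_\varepsilon=n$. Bounding a maximum of squares by their sum and using (12),
$$\Big\|\max_{|\varepsilon|=l}s_\varepsilon|Y_\varepsilon-p_\varepsilon|\Big\|^2\le\frac{\Lambda2^{-l}}n\sum_{|\varepsilon|=l}Cm_\varepsilon2^{2l/3}r_n^2\le C2^{-l/3}r_n^2 .$$
By (10) and Minkowski's inequality,
$$\|d(\mathcal P_x,\mathcal S_x)\|\le Cr_n\sum_{l\ge0}2^{-l/6}+\Lambda n^{-1/3}\le Cr_n .\qquad\square$$

### Proof of Theorem 3

As in Castillo (2008), we show that a small neighborhood of the truth has too little prior mass to receive posterior mass.

The branching probabilities determine the law of $F_x(W)$, so some $p=p_\varepsilon$ is not constant. Fix this node. Its value of $m$ lies between $cn$ and $n$.

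Since $\beta>1$, the function $p$ is continuously differentiable. There is therefore a box in $I$ on which one partial derivative of $p$ has constant sign and absolute value at least $c$. The patches are balls, so any $g\in\mathcal R_N$ is a step function with at most $2N+1$ pieces along each line in that coordinate direction. A piece of length $\ell$ contributes at least $c\ell^2/4$ to the integral of $|g-p|$ along the line. The Cauchy–Schwarz inequality and Fubini's theorem give $\int_I|g-p|\,dx\ge c/N$. Hence, for large $N$,
$$\int_I|Y-p|\,dx\ge c/N\quad\text{on }E_N.\tag{13}$$

Take $N$ as in the proof of Theorem 2. For $\beta>k$ this is $N=\lceil C_1/r_m\rceil$. By Proposition 2, (11) and Lemma 2(a), $E\,\Pi_n(E_N^c)\to0$ when $C_1$ is large. Finally,
$$s_\varepsilon|Y_\varepsilon-p_\varepsilon|\le|\mathcal P_x(B^x_\varepsilon)-s_\varepsilon|+|\mathcal P_x(B^x_{\varepsilon1})-s_{\varepsilon1}|\le4\,d(\mathcal P_x,\mathcal S_x),$$
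and $s_\varepsilon\ge2^{-|\varepsilon|}/\Lambda$. By (13), on $E_N$ we have
$$\int_Id(\mathcal P_x,\mathcal S_x)\,dx\ge c/N>c'(\log n/n)^{1/3}$$
for some $c'>0$. □
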